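# Levels-Structure Explanations for Tree Ensemble Models under Overlapping Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree ensemble models are often fitted to features that domain knowledge arranges in groups at several resolutions. The Tree Levels-Structure Value (TLSV) algorithm computes Winter's value exactly for the path-dependent game of such a model. However, it requires nested groups, and its cost is exponential in the branching and height of the hierarchy. In this paper, I allow the hierarchy to be any rooted directed acyclic graph. The target is the random-order value generated by a random depth-first traversal, which is Winter's value when the groups are nested. Suppose that the hierarchy has $n$ edges, treewidth $w$ and maximum out-degree $\Delta$, and that the ensemble has $M$ nodes. After a one-time preparation, all attributions for an observation can be computed exactly in $(2\Delta)^{O(w)}(n+M\log n)$ arithmetic operations. If an error of $\varepsilon$ times the sum of the absolute leaf values is allowed, a deterministic floating-point algorithm needs $(\log(n/\varepsilon))^{O(w)}(n+M)$ operations, whatever the degrees and depths. Under the exponential time hypothesis, neither exponent can be reduced to $o(w)$. With unrestricted treewidth, exact computation is #P-hard. It remains possible in $O(2^DMn)$ operations for trees of depth $D$, and the base 2 is optimal under the strong exponential time hypothesis.

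**Keywords** Levels-Structure Value · Tree Ensemble Models · Overlapping Groups · Treewidth · Quadrature · Conditional Lower Bounds

## 1 Introduction

The Shapley value (Shapley, 1953) explains a prediction by averaging each feature's marginal contribution over all orders of the features. For tree ensembles, TreeSHAP evaluates this average in polynomial time, using a game defined by the node covers of the fitted trees (Lundberg et al., 2020).

Scientific features usually come with a grouping. The Owen value (Owen, 1977) respects one partition, and the levels-structure value (Winter, 1989) respects a chain of nested partitions. Koh (2026) gave an exact algorithm, TLSV, for the latter value and the TreeSHAP game. For an ensemble with $M$ nodes and depth $D$, Proposition 2 and equation (17) of that paper give the cost

$$O\Big(MD^2\sum_{u}2^{\sum_{u'\in\mathrm{path}(u)}(d(u')-1)}\Big).\tag{1}$$

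Here $u$ ranges over the lowest groups, $\mathrm{path}(u)$ is the set of proper ancestors of $u$, and $d(u')$ is the number of children of $u'$.

This result has two restrictions. The cost is exponential, and every feature or group must have a single parent. The second restriction excludes much domain knowledge: a gene can lie in several pathways, and a Gene Ontology term can have several parents (Ashburner et al., 2000). Koh (2026) names overlapping structures as a direction for future work.

In this paper, I extend the exactness result to overlapping hierarchies and determine how its cost depends on the overlap, measured by the treewidth $w$ of the hierarchy. Nested hierarchies have $w=1$. For every fixed $w$, exact computation takes polynomially many operations (Theorem 1). For every fixed $w$ and inverse-polynomial accuracy, a floating-point algorithm is nearly linear in the combined size of the model and the hierarchy (Theorem 2). The exponents in both bounds are optimal up to a constant factor under the exponential time hypothesis (Theorem 3). Shallow ensembles can be explained exactly under any hierarchy (Proposition 2).

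Section 2 discusses earlier work. Section 3 defines the value and develops the algorithms. Section 4 compares the bounds and states the hardness results, and Section 5 discusses limitations. Complete proofs are in Supplementary Sections S1–S5.

## 2 Related Work

For individual features, Linear TreeSHAP takes $O(MD)$ operations (Yu et al., 2022). Recent methods apply Gauss–Legendre quadrature to the integral formula of Owen (1972) (Li et al., 2026; Wettenstein et al., 2026; Mohammadi et al., 2026). I take from this work the decomposition into product games and the use of quadrature. The error certificate of Mohammadi et al. (2026) needs an integrand that factorizes over the players. Overlapping groups destroy that factorization, so a different bound is required.

For nested groups, Owen and Winter (1992) gave a multilinear formula for the Owen value, and Filom et al. (2023) treated marginal Owen values of oblivious trees. Besner (2020) and Zhou et al. (2026) use the hierarchy to reduce the number of coalitions evaluated, which remains exponential in the node degrees. TLSV (Koh, 2026) is the closest predecessor of this paper.

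For one level of overlapping groups, Albizuri et al. (2006) introduced the configuration value and its dual. Shapley Flow (Wang et al., 2021) averages over depth-first traversals of a causal graph and gives credit to edges. The value used below applies the same constructions to a feature hierarchy, and I claim no novelty for it. The contribution is the algorithms and lower bounds. Treewidth has been used for Shapley values of connectivity games (van der Zanden et al., 2022). Updating tables along a balanced decomposition is a known technique in probabilistic inference (Delcher et al., 1996).

## 3 Methods

This section first defines the game and the value. It then writes all attributions as derivatives of one weighted sum, and evaluates that sum with two different quadrature rules.

### 3.1 Cooperative Game for Tree Ensemble Models

Let $N=\{1,\dots,p\}$ be the feature set and $x$ the observation to be explained. The ensemble has $M$ nodes, maximum depth $D\ge1$ and leaf values $\mu_\ell$. Put $\|\mu\|_1=\sum_\ell|\mu_\ell|$.

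Each branch of a decision tree has two weights in $[0,1]$. Its *absent weight* is its cover proportion. Its *present weight* is 1 if $x$ follows the branch and 0 otherwise. If the fitted model does not determine the branch, as may happen for a missing value, the present weight equals the absent weight. Let $o_{\ell j}$ and $z_{\ell j}$ be the products of the present and absent weights over the branches that test $j$ on the way to leaf $\ell$. The path-dependent game used by TLSV is

$$v_x(S)=\sum_\ell\mu_\ell\prod_{j\in S}o_{\ell j}\prod_{j\notin S}z_{\ell j},\qquad S\subseteq N.\tag{2}$$

I call $v_{o,z}(S)=\prod_{j\in S}o_j\prod_{j\notin S}z_j$ a *product game*. The algorithms below use only that the branch weights lie in $[0,1]$.

### 3.2 Overlapping Coalition Structure

A *hierarchy* $\mathcal H$ is a simple directed acyclic graph with one source, the root, whose sinks are the features. Nodes other than features are *internal*. Let $A(u)$ be the set of features reachable from $u$, with $A(j)=\{j\}$ for a feature $j$. The hierarchy is *nested* if it is a tree.

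Let $n\ge2$ be the number of edges, so that $p\le n$. Let $\Delta$ be the maximum out-degree, $h$ the number of edges on a longest path, and $w$ the treewidth of the underlying undirected graph. Put

$$\rho=\min\{h,\,6w+6\}.$$

### 3.3 Levels-Structure Value under Overlap

Let each internal node order its children uniformly at random, independently of the other nodes. These orders sort the root-to-feature paths lexicographically. List the features in the order of their first paths, which is the order in which a depth-first traversal finds them. Let $P_i$ be the set of features listed before $i$, and let $R_\gamma$ be the set of endpoints of the paths that precede a path $\gamma$.

**Definition 1 (Feature, path and edge attributions).** For a game $v$, a feature $i$, a path $\gamma$ from the root to $i$, and an edge $e$, set

$$\Psi_i=\mathbb E\{v(P_i\cup\{i\})-v(P_i)\},\qquad \Psi_\gamma=\mathbb E\{v(R_\gamma\cup\{i\})-v(R_\gamma)\},\qquad \Gamma_e=\sum_{\gamma'\ni e}\Psi_{\gamma'}.$$

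The attribution of a group is the sum of $\Gamma_e$ over the edges entering it.

For example, take the groups $\{1,2\}$ and $\{2,3\}$ and the game $v(S)=2^{|S|-3}$. The orders 123, 213, 231 and 321 are equally likely, and $\Psi=(11,6,11)/32$. Each group receives $14/32$, of which $3/32$ goes to the shared feature.

Fix a path $\gamma=(u_0,\dots,u_k=i)$ and $t\in[0,1]^k$. For each $l<k$, form $T_l$ by including each child of $u_l$ other than $u_{l+1}$ independently with probability $t_l$. Put $R=\bigcup_l\bigcup_{c\in T_l}A(c)$ and

$$F_\gamma(t)=\mathbb E\{v(R\cup\{i\})-v(R)\}.\tag{3}$$

**Proposition 1 (Basic properties).** *For every hierarchy and game, the following hold.*

*(i) The value $\Psi$ is linear and efficient, and it gives zero to null players.*

*(ii) The edge attributions form a conserved flow. The root emits $v(N)-v(\emptyset)$, feature $i$ absorbs $\Psi_i$, and inflow equals outflow at every other node.*

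*(iii) If $\mathcal H$ is nested, then $\Psi$ is Winter's value and $\Gamma_{(u,c)}=\sum_{i\in A(c)}\Psi_i$.*

*(iv) $\Psi_\gamma=\int_{[0,1]^k}F_\gamma(t)\,dt$.*

The proof is in Section S1. Part (ii) is the form that coherence across resolutions takes when groups overlap.

**Remark (Last arrival).** One may instead list the features by their last paths. Reversing all child orders shows that the resulting value is $\Psi$ applied to the game $S\mapsto-v(N\setminus S)$. In (2), this exchanges $o$ with $z$ and negates $\mu$. All algorithms below therefore cover this convention too.

### 3.4 Evaluation of Contexts by Local Labels

Let $Q$ be a quadrature rule on $[0,1]$ with nodes $t_1,\dots,t_q$ and weights $\beta_1,\dots,\beta_q$. Write $\Psi^Q_\gamma$ for the result of applying $Q$ in every coordinate of $F_\gamma$. There can be exponentially many paths, so they must be summed implicitly.

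A *labeling* gives each edge and each feature a label in $\{0,1,*\}$, and each internal node a label in $\{0,1,*_1,\dots,*_q\}$. A starred node is *active*. Active nodes will form the current path, and label 1 will mark the nodes already visited. A labeling is *valid* if it satisfies two conditions.

- **(V1)** The root is active, and each active internal node has exactly one outgoing $*$-edge.
- **(V2)** At each non-root node, label 0 requires all incoming edges to have label 0. Label 1 requires an incoming 1-edge and no incoming $*$-edge. An active label requires exactly one incoming $*$-edge and no incoming 1-edge.

Feature $j$ has weight $z_j$, $o_j$ or $o_j-z_j$ when its label is $0$, $1$ or $*$, respectively. An edge $e=(u,c)$ has the following weight, where $y_e$ is an indeterminate.

| Label of $u$ | $e$ has label 0 | $e$ has label 1 | $e$ has label $*$ |
|---|---|---|---|
| $0$ | $1$ | $0$ | $0$ |
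| $1$ | $0$ | $1$ | $0$ |
| $*_\alpha$ | $1-t_\alpha$ | $t_\alpha$ | $\beta_\alpha y_e$ |

Let $Z$ be the sum, over valid labelings, of the product of all edge and feature weights.

**Lemma 1 (Path expansion).** $Z=\sum_\gamma\Psi^Q_\gamma(v_{o,z})\prod_{e\in\gamma}y_e$.

Call the edges and the features *atoms*.

**Lemma 2 (Balanced evaluation).** *In time $2^{O(w)}n$ one can construct a binary tree of depth $O(\log n)$ whose leaves are the atoms and whose vertices carry tables with the following properties. A leaf table depends only on the weights of its atom, and any other table depends only on its two child tables. Each table is computed with $2^{O(w)}q^\rho$ additions and multiplications. The root table is the single entry $Z$.*

Both lemmas are proved in Section S2.

### 3.5 Exact Algorithm

One step down a decision tree changes the weights of one feature, and hence only $O(\log n)$ tables. Algorithm 1 uses this to sum $Z$ over all decision leaves. One differentiation then yields every attribution.

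**Algorithm 1** Attributions under an overlapping hierarchy

**Require:** the ensemble, the observation $x$, the tree of Lemma 2, and a rule $Q$.

1. Set all $o_j=z_j=1$ and all $y_e=1$. Compute all tables and set $G=0$.
2. Traverse each decision tree depth first.
   - On descending a branch that tests $j$, multiply $o_j$ and $z_j$ by its two weights. Recompute the tables above atom $j$ in fresh memory.
   - At a leaf $\ell$, add $\mu_\ell Z$ to $G$.
   - On returning from a branch, restore the previous weights and tables.
3. Compute all derivatives $\partial G/\partial y_e$ by one reverse sweep through the recorded operations.
4. Return these derivatives as the $\Gamma_e$. Return $\Psi_i$ as their sum over the edges entering $i$.

Put $\kappa=\min\{\Delta,D\}$ if $\mathcal H$ is nested, and $\kappa=\Delta$ otherwise.

**Theorem 1 (Exactness).** *Let $v_x$ be the game (2) and $\mathcal H$ any hierarchy. Let $Q$ be a $\kappa$-node rule that integrates polynomials of degree less than $\kappa$ exactly. Then Algorithm 1 returns all $\Psi_i$ and $\Gamma_e$ exactly, using*

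$$2^{O(w)}\,\kappa^{\rho}\,(n+M\log n)\tag{4}$$

*arithmetic operations.*

The proof is in Section S2. A suitable rational rule has nodes $\alpha/(\kappa+1)$, $1\le\alpha\le\kappa$, with the integrals of the Lagrange polynomials as weights. The rule and the tree of Lemma 2 do not depend on $x$ and are prepared once.

**Remark (Nested hierarchies).** A nested hierarchy can serve as its own decomposition. The cost is then $O(\kappa^2(n+M\Lambda))$, where $\Lambda=\max_\gamma\sum_u\log_2(2d(u))$ and the sum is over the internal nodes of $\gamma$. This is also proved in Section S2.

When the treewidth is large, shallow trees give a second route.

**Proposition 2 (Shallow ensembles).** *For the game (2) and any hierarchy, all $\Psi_i$ and $\Gamma_e$ can be computed exactly in $O(2^DMn)$ arithmetic operations.*

The proof is in Section S3.

### 3.6 High-Precision Algorithm

The factor $\kappa^\rho$ in (4) is large for highly branched hierarchies. It can be replaced by a polylogarithmic factor, because the integrands (3) are built from a restricted class of functions.

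Let $X$ be a finite set and $\mathcal C$ a family of subsets of $X$, called *clauses*. The *hitting polynomial* $g(t)$ is the probability that a random subset of $X$ meets every clause, when each element is included independently with probability $t$.

**Lemma 3 (Universal quadrature).** *For $m\ge2$ and $0<\delta\le1/2$, there is an explicit rule $Q$ with $O(\log^3(m/\delta))$ nodes in $(0,1)$ and positive weights summing to one, such that*

$$\Big|Q(g)-\int_0^1g(t)\,dt\Big|\le\delta$$

*for every hitting polynomial $g$ with at most $m$ clauses, regardless of $|X|$.*

I use the standard floating-point model, in which every input and every operation has relative error at most the unit roundoff and no overflow or underflow occurs. The numbers $t_\alpha$, $1-t_\alpha$ and $\beta_\alpha$ are stored inputs.

**Theorem 2 (Degree-free computation).** *Let $v_x$ be the game (2), $\mathcal H$ any hierarchy, and $0<\varepsilon\le1/2$. Run Algorithm 1 with the rule of Lemma 3 for $m=n+1$ and $\delta=\varepsilon/(10n^2)$. It uses at most*

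$$W=2^{O(w)}\,\big(\log_2(n/\varepsilon)\big)^{3\rho}\,(n+M\log n)\tag{5}$$

*operations. With significands of $O(\log(W/\varepsilon))$ bits, its output satisfies*

$$\sum_i|\widehat\Psi_i-\Psi_i|\le\varepsilon\|\mu\|_1,\qquad\max_e|\widehat\Gamma_e-\Gamma_e|\le\varepsilon\|\mu\|_1.$$

Lemma 3 and Theorem 2 are proved in Section S4. The main step bounds all derivatives of a hitting polynomial in terms of the logarithm of its number of clauses. The error of each path is then charged to a probability distribution on paths, so the number of paths does not enter the bound.

## 4 Results

### 4.1 Comparison of Bounds

Table 1 compares the operation counts for one observation.

**Table 1:** Costs for the path-dependent game.

| Hierarchy | Exact TLSV | This paper |
|---|---|---|
| One partition into $K$ groups | $O(MD^2K2^K)$ | $O(D^2(n+M\log n))$, exact |
| Nested | (1) | $O(\kappa^2(n+M\Lambda))$, exact |
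| One overlapping level, treewidth $w$ | Not covered | $2^{O(w)}\Delta^2(n+M\log n)$, exact |
| Treewidth $w$ | Not covered | $(2\Delta)^{O(w)}(n+M\log n)$, exact |
| Treewidth $w$ | Not covered | $(\log(n/\varepsilon))^{O(w)}(n+M)$, error $\varepsilon\lVert\mu\rVert_1$ |
| Arbitrary | Not covered | $O(2^DMn)$, exact |

### 4.2 Lower Bounds

A *decision list* is a decision tree whose internal nodes form a path. Let $|I|$ be the bit length of an input. ETH and SETH denote the exponential time hypothesis and its strong form. Running times in this subsection count bit operations.

**Theorem 3 (Hardness).** *Consider computing $\Psi_i(v_x)$ for one given feature, when the ensemble is a single decision list with positive rational covers and $\|\mu\|_1=1$.*

*(i) Assume ETH, and let $\phi$ be any computable function. On hierarchies of treewidth and height at most $k$, no algorithm computes the exact value in time $\phi(k)|I|^{o(k)}$. No algorithm computes it within $\varepsilon$ in time $\phi(k)(|I|+\log(1/\varepsilon))^{o(k)}$.*

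*(ii) On hierarchies with one level of overlapping groups, exact computation is #P-hard under Turing reductions. Assuming SETH, it is not possible in time $c^D|I|^{O(1)}$ for any $c<2$.*

The proof is in Section S5. For part (i), the integral in Proposition 1(iv) is reduced modulo a prime, which turns it into a weighted count of cliques.

Part (i) shows that the exponents in (4) and (5) must grow linearly with $\min\{w,h\}$. In particular, the number of correct bits, like the degree, must be raised to a power that grows with the overlap. Part (ii) shows that the base in Proposition 2 is optimal.

## 5 Discussion

In this paper, I showed that exact levels-structure attribution for tree ensembles does not require nested groups. It is tractable when the hierarchy has bounded treewidth or the trees have logarithmic depth, and it is #P-hard in general. At bounded treewidth, inverse-polynomial accuracy is attainable in nearly linear time with a rounding-error guarantee.

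Several limitations remain. The results are theoretical, and I have not implemented the algorithms. The constants in $2^{O(w)}$ are large, and real ontologies may have large treewidth, so Proposition 2 is probably the more practical choice for shallow boosted trees. The lower bounds are conditional, and Theorem 3(i) fixes the exponent only up to a constant factor. All guarantees concern the game (2), which need not equal a conditional expectation under the data distribution. Finally, Definition 1 is one extension of Winter's value, and I do not claim an axiomatic characterization of it for several overlapping levels.

## Supplementary Materials

### S1 Proof of Proposition 1

Part (i) holds for each realized order of the features, and hence in expectation.

If $\gamma$ is the first path to $i$, then $R_\gamma=P_i$. Otherwise $i\in R_\gamma$, and the marginal contribution vanishes. Thus $\Psi_i=\sum_{\gamma\to i}\Psi_\gamma$, where the sum is over paths ending at $i$. A path through a node uses one incoming edge unless the node is the root, and one outgoing edge unless it is a feature. Together with efficiency, this gives (ii).

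In a tree, the choices of child orders correspond bijectively to the permutations in which every $A(u)$ is consecutive. The uniform average over these permutations is Winter's value. The paths through $(u,c)$ are exactly the paths to $A(c)$, which gives (iii).

For (iv), observe that $R_\gamma$ is the union of the sets $A(c)$ over all $l$ and all children $c$ of $u_l$ that precede $u_{l+1}$. Generate the child orders by giving the edges independent uniform times in $[0,1]$. Conditionally on the times $t_l$ of the edges of $\gamma$, the set $R_\gamma$ has the law of $R$ in (3). ∎

### S2 Proofs of Lemma 1, Lemma 2 and Theorem 1

**Proof of Lemma 1.** Consider a valid labeling in which every edge leaving a node with label 0 or 1 has that same label. All other labelings have weight zero.

A $*$-edge joins two active nodes. Following incoming $*$-edges backwards from any active node must end at the root, because the graph is acyclic. By (V1), the active nodes therefore form a single path $\gamma=(u_0,\dots,u_k=i)$ from the root to a feature.

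Let $T_l$ be the set of children joined to $u_l$ by a 1-edge. Let $Y$ be the set of nodes reachable from $\bigcup_lT_l$, including those nodes themselves. By (V2), a 1-edge enters a node with label 1, so all nodes of $Y$ have label 1. Conversely, a node with label 1 has an incoming 1-edge, which leaves an active node or a node with label 1. By induction in topological order, that node lies in $Y$. Hence the features with label 1 are exactly those of $R=\bigcup_l\bigcup_{c\in T_l}A(c)$, and $i\notin R$.

In the other direction, choose a path $\gamma$, quadrature indices $\alpha_l$, and sibling sets $T_l$ with $i\notin R$. Every node of $\gamma$ reaches $i$, so $Y$ is disjoint from $\gamma$. Label $u_l$ by $*_{\alpha_l}$ for $l<k$, label $i$ by $*$, label $Y$ by 1, and label all other nodes by 0. Give label $*$ to the edges of $\gamma$, label 1 to the edges leaving $Y$'s nodes and the edges from $u_l$ to $T_l$, and label 0 to the rest. This labeling is valid, and the two constructions are mutually inverse.

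The weight of the labeling is

$$\prod_{e\in\gamma}y_e\ \prod_{l<k}\beta_{\alpha_l}t_{\alpha_l}^{|T_l|}(1-t_{\alpha_l})^{d(u_l)-1-|T_l|}\ \cdot\,(o_i-z_i)\prod_{j\in R}o_j\prod_{j\notin R\cup\{i\}}z_j.$$

The part after the dot equals $v_{o,z}(R\cup\{i\})-v_{o,z}(R)$. This difference is zero for the omitted choices with $i\in R$. Summing gives the claim. ∎

**Proof of Lemma 2.** I use two published results. Korhonen (2021) finds a tree decomposition of width at most $2w+1$ in time $2^{O(w)}n$. Bodlaender and Hagerup (1998) convert a decomposition of width $w'$ into a rooted binary one of width at most $3w'+2$ and depth $O(\log n)$, within the same time bound. The resulting bags have at most $6w+6$ nodes.

*The tree.* An edge atom touches its two endpoints, and a feature atom touches that feature. Assign each atom to a bag containing the nodes it touches. A bag receives $O(w^2)$ atoms. Working upwards, merge the atoms of each bag along a balanced binary tree, and then merge the result with the sets produced by its child bags, omitting empty sets. This gives a binary tree on the atoms of depth $O(\log n+\log w)=O(\log n)$.

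For a set $b$ of atoms, let $\partial b$ be the set of nodes touched both by an atom in $b$ and by an atom outside $b$. Suppose that $b$ is one of the two sets merged at some bag, and let $u\in\partial b$. Either $u$ is touched by an atom of that bag, or it occurs both inside and outside the subtree of one of the child bags. In both cases $u$ belongs to the bag, in the second by the connectivity property of tree decompositions. Thus $|\partial b'\cup\partial b''|\le6w+6$ at every merge $b=b'\cup b''$.

*The tables.* The *summary* of a node with respect to $b$ records three things about the edges in $b$: the number of its incoming $*$-edges, the number of its outgoing $*$-edges, and whether it has an incoming 1-edge. The two counts are capped at two, so there are 18 summaries. Conditions (V1) and (V2) at a node depend only on its label and its summary with respect to all atoms.

The table of $b$ is indexed by the labels and summaries on $\partial b$. An entry sums the product of the weights of the atoms in $b$. The sum is over labelings of the edges of $b$ and the nodes touched by $b$ that agree with the index and are valid at all touched nodes outside $\partial b$. Leaf tables are computed directly. The root has empty boundary, so its table is $Z$.

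To merge $b'$ and $b''$, enumerate the labels on $X=\partial b'\cup\partial b''$ and the summaries for both parts. Multiply the two entries and combine the summaries. Discard the term if (V1) or (V2) fails at a node of $X\setminus\partial b$, and otherwise add it to the corresponding entry for $b$. This is correct because every node touched by both parts lies in both boundaries, and every node of $X\setminus\partial b$ has all its edges in $b$.

By the proof of Lemma 1, labelings with more than $h$ active internal nodes contribute nothing to $Z$. Omitting such label patterns on $X$ therefore leaves the root table unchanged. At most $3^{|X|}q^{\min\{|X|,h\}}18^{2|X|}=2^{O(w)}q^\rho$ terms remain in each merge. The leaf tables obey the same bound. ∎

**Proof of Theorem 1.** At leaf $\ell$, Algorithm 1 holds the weights $o_{\ell j}$ and $z_{\ell j}$. By Lemma 1 and linearity, Steps 1 and 2 evaluate the polynomial

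$$G(y)=\sum_\gamma\Psi_\gamma^Q(v_x)\prod_{e\in\gamma}y_e$$

at $y=\mathbf 1$. Hence $\partial G/\partial y_e(\mathbf 1)=\sum_{\gamma\ni e}\Psi^Q_\gamma(v_x)$.

The polynomial $F_\gamma$ has degree at most $\Delta-1$ in each variable. If $\mathcal H$ is nested, consider one decision leaf. Its contribution to $F_\gamma$ is zero unless $i$ is among the at most $D$ features tested on the way to it. In that case, at most $D-1$ siblings of $u_{l+1}$ reach a tested feature, because sibling blocks are disjoint. The degree in $t_l$ is then at most $D-1$. In all cases $\Psi^Q_\gamma=\Psi_\gamma$, and Proposition 1 shows that the output is correct.

Steps 1 and 2 compute $O(n+M\log n)$ tables. All first derivatives of a division-free straight-line program can be computed by a reverse sweep at a constant multiple of its cost (Baur and Strassen, 1983). This proves (4).

For the remark on nested hierarchies, merge the atoms below each child $c$ of $u$ with the edge $(u,c)$. Then merge the $d(u)$ resulting sets along a balanced binary tree. Every merge has $|X|\le2$, and the total depth is $O(\Lambda)$. ∎

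### S3 Proof of Proposition 2

Let $J$ be the set of features tested on the way to a leaf, so that $|J|\le D$. Its product game expands as

$$v_{o,z}(S)=\sum_{T\subseteq J}\ \prod_{j\in T}(z_j-o_j)\prod_{j\in J\setminus T}o_j\cdot\mathbf 1[S\cap T=\emptyset].$$

The term $T=\emptyset$ is constant and receives no attribution. For $T\ne\emptyset$, consider the game $\mathbf 1[S\cap T=\emptyset]$. Here $\Psi_\gamma=0$ unless $\gamma$ ends in $T$. If it does, then

$$\Psi_\gamma=-\Pr(R_\gamma\cap T=\emptyset)=-\prod_l1/a_l,$$

where $a_l$ is the number of children of $u_l$ that reach $T$. Therefore $-\Gamma_e$ is the probability that $e$ is used by a walk from the root that always moves to a uniformly chosen child reaching $T$. One upward pass marks the nodes reaching $T$, and one downward pass computes these probabilities. Each of the at most $2^DM$ terms thus costs $O(n)$. ∎

### S4 Proofs of Lemma 3 and Theorem 2

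**Proof of Lemma 3.** The first step is an elementary analogue of the bounds on Fourier coefficients of bounded-width formulas that follow from the switching lemma (Håstad, 1986; Mansour, 1995). If a clause is empty, then $g=0$, so assume that none is.

*Step 1: discrete derivatives.* Let $f(T)$ indicate that $T$ meets every clause. Let $L(T)$ be the largest size of a clause missed by $T$, or 0 if there is none. For $S$ disjoint from $T$, put

$$\partial_Sf(T)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}f(T\cup U),\qquad B_k(T)=\sum_{S\subseteq X\setminus T,\ |S|=k}|\partial_Sf(T)|.$$

I claim that $B_k(T)\le(3L(T))^k$, with $0^0=1$. This is clear for $k=0$. Let $k\ge1$. If $L(T)=0$, then $f=1$ on all supersets of $T$, and $B_k(T)=0$.

Otherwise write $L=L(T)$ and fix a missed clause $C$. If $S\cap C=\emptyset$, every term of $\partial_Sf(T)$ vanishes. If $S_1=S\cap C$ is nonempty, then

$$|\partial_Sf(T)|\le\sum_{U\subseteq S_1}|\partial_{S\setminus C}f(T\cup U)|.$$

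Since $|C|\le L$ and $L(T\cup U)\le L$, induction on $k$ gives

$$B_k(T)\le\sum_{s\ge1}\binom Ls2^s(3L)^{k-s}=(3L)^k\Big\{\Big(1+\frac2{3L}\Big)^L-1\Big\}\le(3L)^k,$$

because $e^{2/3}<2$.

*Step 2: derivatives of $g$.* Draw $T$ with inclusion probability $t\in(0,1)$, and add each remaining element independently with probability $\eta$. Since $f(T\cup U)=\sum_{S\subseteq U}\partial_Sf(T)$, we have the polynomial identity

$$g(t+(1-t)\eta)=\mathbb E\sum_{S\subseteq X\setminus T}\eta^{|S|}\partial_Sf(T).$$

Comparing coefficients gives $(1-t)^k|g^{(k)}(t)|/k!\le3^k\,\mathbb E\,L(T)^k$.

A clause $C$ is missed with probability at most $e^{-t|C|}$. A union bound gives $\Pr\{tL(T)>\ln m+s\}\le e^{-s}$ for $s\ge0$. By Minkowski's inequality, the $k$-norm of $tL(T)$ is at most $\ln m+(k!)^{1/k}\le\ln m+k$. Thus, with $K=k+\ln m$,

$$\frac{|g^{(k)}(t)|}{k!}\le\Big(\frac{3K}{t(1-t)}\Big)^k.\tag{6}$$

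*Step 3: the rule.* Let $k$ be the least even integer with $2^{-k}\le\delta/4$. For $1\le j<k$, split $[2^{-j-1},2^{-j}]$ and its mirror image about $1/2$ into $\lceil12K\rceil$ equal pieces each. Apply the $(k/2)$-node Gauss–Legendre rule on every piece and on the two remaining end intervals. This rule has positive weights and is exact for polynomials of degree less than $k$.

Each piece $J$ satisfies $|J|\le\min_{t\in J}t(1-t)/(6K)$. By (6) and Taylor's theorem, $g$ is within $2^{-k}$ of a polynomial of degree less than $k$ on $J$. The quadrature error there is at most $2\cdot2^{-k}|J|$. Each end interval contributes an error of at most its length $2^{-k}$, since $0\le g\le1$. The total error is at most $4\cdot2^{-k}\le\delta$, and the number of nodes is $O(k^2K)$. ∎

**Proof of Theorem 2.** The operation count follows as in Theorem 1, with $q=O(\log^3(n/\varepsilon))$.

*Step 1: one integral.* Take independent uniform variables $U_j$ on $[0,1]$. Then

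$$v_{o,z}(S)=\mathbb E\prod_{j\in S}\mathbf 1[U_j<o_j]\prod_{j\notin S}\mathbf 1[U_j<z_j].$$

A product game is therefore a probability mixture of the zero game and games of the form $\mathbf 1[J^+\subseteq S,\ J^-\cap S=\emptyset]$.

Fix $C\subseteq N$ and a set $X$ of hierarchy nodes. Substitute $S=C\cup\bigcup_{c\in T}A(c)$, where $T\subseteq X$ has inclusion probability $t$. If $J^-$ meets $C$, the indicator is zero. Otherwise it says that $T$ meets each clause $\{c\in X:j\in A(c)\}$ for $j\in J^+\setminus C$, and misses the set $\{c\in X:A(c)\cap J^-\neq\emptyset\}$. Its expectation is the difference of two hitting polynomials, one without and one with this last set as a clause. Each has at most $n+1$ clauses.

By Lemma 3, $Q$ integrates $\mathbb E\,v_x(S)$ with error at most $2\delta\|\mu\|_1$. It therefore integrates $\mathbb E\{v_x(S\cup\{i\})-v_x(S)\}$ with error at most $4\delta\|\mu\|_1$. The error is zero if $i\in C$.

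*Step 2: all paths.* For $\gamma=(u_0,\dots,u_k=i)$, let $a_l$ be the number of children of $u_l$ that reach $i$, and put $\pi_\gamma=\prod_l1/a_l$. This is the law of the walk in Section S3 with $T=\{i\}$, so $\sum_{\gamma\to i}\pi_\gamma=1$. Also $\sum_la_l\le n$.

The probability that no member of $T_l$ reaches $i$ is $(1-t_l)^{a_l-1}$. Its integral is $1/a_l$. Its value under $Q$ is at most $1/a_l+\delta$, because it is one minus a hitting polynomial.

Replace the integrals in Proposition 1(iv) by $Q$ one at a time. When replacing integral $l$, condition on the other sets $T_{l'}$, and let $C$ be the set of features they reach. Step 1 applies, and the weights of $Q$ are positive. Hence

$$|\Psi^Q_\gamma-\Psi_\gamma|\le4\delta\|\mu\|_1\sum_l\prod_{l'\ne l}\Big(\frac1{a_{l'}}+\delta\Big)\le4\delta n\,e^{n\delta}\,\|\mu\|_1\,\pi_\gamma.$$

Summing over all paths to the $p\le n$ features gives

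$$\sum_\gamma|\Psi_\gamma^Q-\Psi_\gamma|\le4n^2\delta e^{n\delta}\|\mu\|_1\le\varepsilon\|\mu\|_1/2.\tag{7}$$

*Step 3: rounding.* Let $\mathsf u$ be the unit roundoff. Assign a count $\lambda$ to every computed quantity. An input has count 1, a sum or difference has count $\max\{\lambda',\lambda''\}+1$, and a product has count $\lambda'+\lambda''+1$. For a quantity $a$, let $\bar a$ be its value when inputs are replaced by absolute values and subtractions by additions. Induction over the operations bounds the rounding error in $a$ by $\{(1+\mathsf u)^\lambda-1\}\bar a$.

Leaf tables have counts $O(W)$. A merge adds the counts of its two parts and a further $O(W)$. There are $O(n)$ atoms, so all counts in Steps 1 and 2 of the algorithm are $O(W^2)$. In the reverse sweep, each derivative is a sum of $O(W)$ terms, each an earlier derivative times a forward quantity or a constant. A chain of such dependencies has length $O(W)$, so all output counts are $O(W^3)$.

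The barred forward program computes $G$ with $|\mu_\ell|$ in place of $\mu_\ell$ and $o_i+z_i\le2$ in place of $o_i-z_i$. This polynomial $\bar G$ is a sum over paths with nonnegative coefficients. Each barred output is a sum of some of these coefficients, so it is at most

$$\bar G(\mathbf 1)\le2\|\mu\|_1\sum_\gamma\prod_l(1/a_l+\delta)\le2n\,e^{n\delta}\|\mu\|_1\le3n\|\mu\|_1.$$

Take $\mathsf u\le c_0\,\varepsilon/(n^2W^3)$ for a small absolute constant $c_0$. Every output then has rounding error at most $\varepsilon\|\mu\|_1/(2n)$. Combining this with (7) proves the theorem. ∎

The same counts show that, on rational input, the exact algorithm handles only numbers whose length is polynomial in its operation count and input length. Theorem 1 therefore also gives the bit complexity $(2\Delta)^{O(w)}|I|^{O(1)}$.

### S5 Proof of Theorem 3

Given rationals $z_j\in(0,1)$, form a decision list that tests each feature once. The observation always follows the continuing branch, whose cover proportion at feature $j$ is $z_j$. The final leaf has value 1 and all others have value 0. Then $D=p$ and

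$$v_x(S)=\prod_{j\notin S}z_j.\tag{8}$$

Both reductions use this game, with a target feature $i^*$ for which $z_{i^*}=1/2$.

**Part (i).** Under ETH, deciding whether an $m$-vertex graph has a $k$-clique is impossible in time $\phi(k)m^{o(k)}$ (Chen et al., 2006). Assume $2\le k\le m$.

*Step 1: realizing integrals.* Take a path $u_1\to\dots\to u_k\to i^*$ with root $u_1$. Every further feature $j$ has as parents the nodes $u_a$, $a\in S_j$, where $S_j\subseteq\{1,\dots,k\}$ has one or two elements. Put $z_j=1-1/r_j$ for an integer $r_j\ge2$. The height is $k$, and the bags $\{u_1,\dots,u_k,j\}$, one for each feature, show that the treewidth is at most $k$.

Write $s_a=1-t_a$, where $t_a$ is the integration variable of $u_a$. In (3), the further features are absent from $R$ independently, with probabilities $\prod_{a\in S_j}s_a$. Hence

$$\Psi_{i^*}=\frac12\int_{[0,1]^k}\prod_{j\neq i^*}\Big(1-\frac1{r_j}\prod_{a\in S_j}s_a\Big)\,ds.$$

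Consequently, let $U$ and $B$ be monic polynomials whose roots are all integers of size at least 2. Using one feature for each linear factor, one attribution determines the integral over $[0,1]^k$ of

$$\Phi(s)=\prod_aU(s_a)\prod_{a<b}B(s_as_b).\tag{9}$$

*Step 2: encoding the graph.* Give the vertices $1,\dots,m$ the first $m$ odd primes $\theta_1<\dots<\theta_m$, and let $\Theta$ be the set of these primes. Define

$$B(s)=\prod(s-\theta_v\theta_{v'})^2,$$

where the product is over the pairs $v\le v'$ that are equal or nonadjacent. By unique factorization, $B(\theta_v\theta_{v'})$ is positive if $vv'$ is an edge and zero otherwise. Also $\deg B\le m(m+1)$.

Put

$$\Pi(s)=\prod_{v\le m}(s-\theta_v),\qquad\Xi(s)=\prod_{v<m}(s-\theta_v-1),\qquad\psi_v=\Xi(\theta_v)/\Pi'(\theta_v).$$

The numerator and denominator of $\psi_v$ both have sign $(-1)^{m-v}$, so $\psi_v>0$. Therefore

$$Y=\sum_{v_1,\dots,v_k}\ \prod_a\psi_{v_a}\prod_{a<b}B(\theta_{v_a}\theta_{v_b})$$

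is positive if the graph has a $k$-clique and zero otherwise.

*Step 3: reduction modulo a prime.* For a prime $P>\max\{\theta_m,\ km(m+1)+1\}$, use in (9)

$$U(s)=\Xi(s)\prod_{c\in\{2,\dots,P+1\}\setminus\Theta}(s-c).$$

This polynomial has degree $P-1$. Thus $\Phi$ has integer coefficients and degree less than $2(P-1)$ in each variable.

Work in the ring of rationals whose denominators are coprime to $P$. For every integer $0\le e<2(P-1)$,

$$P\int_0^1s^e\,ds=\frac P{e+1}\equiv-\sum_{s\in\mathbb F_P}s^e\pmod P,$$

since both sides are congruent to 1 if $e=P-1$ and to 0 otherwise. Applying this to each monomial and each variable gives

$$P^k\int_{[0,1]^k}\Phi\equiv(-1)^k\sum_{s\in\mathbb F_P^k}\Phi(s)\pmod P.$$

Modulo $P$, the polynomial $U$ vanishes outside $\Theta$. Differentiating the identity $\prod_{c\in\mathbb F_P}(s-c)=s^P-s$ at $\theta_v$ gives $U(\theta_v)\equiv-\psi_v$. Hence

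$$P^k\int_{[0,1]^k}\Phi\equiv Y\pmod P.\tag{10}$$

*Step 4: conclusion.* Let $\Omega=\prod_v|\Pi'(\theta_v)|$, which is coprime to every admissible $P$. The number $\Omega^kY$ is a nonnegative integer below $2^b$ for an explicit $b=O(m^5)$. If it is positive, it has fewer than $b$ distinct prime factors. Evaluating (10) for the first $b$ admissible primes therefore decides whether $Y>0$.

These primes, and the instances they define, have size $m^{O(1)}$ with an exponent independent of $k$. An exact algorithm with running time $\phi(k)|I|^{o(k)}$ would thus contradict ETH.

Finally, $2\,((2P)!)^k\,\Psi_{i^*}\prod_jr_j$ is an integer. An approximation with $\log(1/\varepsilon)=m^{O(1)}$ therefore gives the exact value by rounding, which proves the second assertion.

**Part (ii).** Let $G_1,\dots,G_m$ be nonempty sets with union $J$. Let the children of the root be the groups $G_1,\dots,G_m$ and $\{i^*\}$, where $i^*\notin J$. In (8), put $z_j=1+\zeta$ for $j\in J$, with a rational $\zeta\in(-1,0)$. Let $\nu(T)$ be the number of sets $G_a$ that meet $T$. Expanding $\prod_{j\in J}(1+\zeta\mathbf 1[j\notin R])$ in (3), with $s=1-t_0$, gives

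$$\Psi_{i^*}=\frac12\int_0^1g_\zeta(s)\,ds,\qquad g_\zeta(s)=\sum_{T\subseteq J}\zeta^{|T|}s^{\nu(T)}.$$

Now add $r$ further groups, each containing only the same new feature $j^*$, with $z_{j^*}=1/2$. This multiplies the integrand by $1-s^r/2$. Taking $r=1,\dots,m$, we obtain the moments of $g_\zeta$ of orders $0,\dots,m$. They determine $g_\zeta$, because its degree is at most $m$ and the Hilbert matrix is nonsingular.

The coefficient of $s^m$ is the sum of $\zeta^{|T|}$ over the hitting sets $T$ of $G_1,\dots,G_m$. Interpolation from $|J|+1$ values of $\zeta$ gives the number of hitting sets of each size. The reduction takes polynomial time and uses lists of depth at most $|J|+2$.

Counting vertex covers is a special case and is #P-hard (Provan and Ball, 1983). Under SETH, for every $c<2$ there is a bound on the set sizes for which minimum hitting set cannot be solved in time $O(c^{|J|})$ (Cygan et al., 2016). Such instances have size polynomial in $|J|$. An attribution algorithm with running time $c^D|I|^{O(1)}$ would therefore contradict SETH. ∎
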